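# Optimal Approximation Ratios for Product Cross-sell in Submodular Threshold Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *budgeted influence maximization with cross-sell of products (B-IMCP)*, a company seeds base products and add-ons from a single budget, and buying a product makes a customer eligible for others. The revenue is not submodular. We study the problem when the products form tiers, each product spreads by its own submodular threshold process, and an eligible customer buys a product of tier $i$ unprompted with probability at least $\alpha_i$. Let $\alpha=\prod_i\alpha_i$. (i) The revenue has submodularity ratio at least $\alpha$ on every network. For fixed rates, the optimal approximation ratio is $1-e^{-\alpha}$ unless NP = RP. (ii) Suppose that there are two tiers, prerequisites are compulsory, base products follow triggering models, and add-ons carry at most a share $\beta$ of the benefit. Then the optimal ratio is
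$$\min\{\,1-\beta+\alpha\beta,\ (1-1/e)(1-\beta(1-\alpha)e^{-\alpha})\,\}.$$
Both algorithmic guarantees allow any number of products with arbitrary costs. (iii) In the linear threshold model for which B-IMCP was introduced, the add-on revenue is NP-hard to approximate within $n^{1-\varepsilon}$, and the guarantee originally stated for that model cannot hold unless NP = RP.

**Keywords** Social networks, influence maximization, cross-sell, budget constraint, submodularity ratio, hardness of approximation.

## 1 Introduction

Influence maximization asks for a few initial seeds whose purchases trigger many others. For a single product the answer is well understood. If the response of each customer is submodular, then so is the expected spread, and the best possible approximation ratio is $1-1/e$ [3–5].

Narayanam and Nanavati [1] introduced B-IMCP to account for three features of real campaigns:

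– *Cross-sell:* the market for an add-on, such as a printer, is created by the spread of a base product, such as a computer.

– *Costs and benefits:* both differ from product to product.

– *A common budget:* all free samples are paid for from one account.

They sought a guarantee independent of the number of products, and asked which other cross-sell relationships remain tractable. The difficulty is that the add-on travels only through owners of the base product. Two seeds can therefore be worth much more together than apart. We show that the resulting loss is governed by the *attach rate*, the probability that an eligible customer buys the add-on without any recommendation. The model of [1] has attach rate zero.

**(A) Modeling Aspects:** We allow any number of tiers of products, with alternative prerequisites that may be compulsory or optional. Each product has its own submodular threshold functions. If $\alpha$ is the product of the attach rates of the tiers, the revenue has submodularity ratio at least $\alpha$ (Theorem 1). A cascade may pass through any number of non-submodular decisions, but the loss is paid only once per tier.

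**(B) Algorithmic Aspects:** For fixed $\alpha,\varepsilon>0$ we give a randomized polynomial-time algorithm with ratio $1-e^{-\alpha}-\varepsilon$. We do better on *strict* instances. In these, prerequisites are compulsory, base products follow triggering models, and either there are two tiers or each add-on descends from a single base product. If add-ons carry at most a share $\beta$ of the benefit, we obtain $\gamma(\alpha,\beta)-\varepsilon$ (Theorem 2), where
$$\gamma(\alpha,\beta)=\min\Big\{1-\beta+\alpha\beta,\ \big(1-\tfrac1e\big)\big(1-\beta(1-\alpha)e^{-\alpha}\big)\Big\}.\tag{1}$$

**(C) Hardness Aspects:** It is NP-hard to beat $1-e^{-\alpha}$ in general, or $\gamma(\alpha,\beta)$ on strict instances with two tiers (Theorem 3). These reductions use different networks for different products. In the linear threshold model of [1], where the products share their weights, we show that $\gamma(\alpha,\beta)$ is optimal up to a constant that depends only on the range of the add-on thresholds (Theorem 4). The same reduction shows that the guarantee in Theorem 1 of [1] cannot hold unless NP = RP.

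### 1.1 Novelty of This Paper

The contributions are (i) a submodularity ratio for dependent cascades that does not depend on the network, (ii) an algorithm that exploits compulsory prerequisites to exceed what this ratio alone permits, and (iii) matching hardness results. We know of no earlier exact approximation threshold for cross-sell.

## 2 Relevant Work

**Influence Maximization with a Single Product:** Kempe, Kleinberg and Tardos [3] proved submodularity for triggering models, which include the linear threshold (LT) and independent cascade (IC) models. Mossel and Roch [4] extended this to all submodular threshold functions. The ratio $1-1/e$ is optimal for IC [3, 5], and the LT problem is APX-hard even on acyclic graphs [6].

**Influence Maximization with Complementary Products:** The journal version [2] of [1] considers arbitrary bipartite cross-sell graphs. Lu, Chen and Lakshmanan [7] introduced the Com-IC model and a sandwich method with an instance-dependent guarantee. Chen and Zhang [8] characterized the submodular cases of Com-IC. Banerjee, Chen and Lakshmanan [9] obtained $1-1/e$ for welfare when all products use the same live edges and each has its own budget. Hung et al. [10] proved polynomial inapproximability for arbitrary purchase rules on sets of customer–product pairs.

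**Optimization beyond Submodularity:** Slightly non-submodular threshold functions already cause polynomial inapproximability [11, 12]. Das and Kempe [13] showed that submodularity ratio $\alpha$ gives a greedy guarantee of $1-e^{-\alpha}$ under a cardinality constraint. This is optimal in the value oracle model [14]. For a boosting model of diffusion, Kuhnle et al. [15] proved a bound on a greedy version of the ratio that decays exponentially with the budget and the degree.

**Techniques:** Exponentially weighted gradients come from non-oblivious search [16, 17], and optimization through affine upper bounds appears in [17, 18]. We combine these ideas with online gradient ascent [19] and partial enumeration [20]. What is particular to our algorithm is that each customer's weights depend on how likely that customer is to become eligible. Our reductions build on Feige's partition systems [5], their use for concave coverage [21, 22], and the dummy questions of Feige and Kilian [23].

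## 3 The Proposed Model for the B-IMCP Problem

### 3.1 The Tiered Cross-sell Model

Let $V$ be a set of $n$ nodes. The set $P$ of products is divided into tiers $P_1,\dots,P_d$, where $d\ge2$. Products in $P_1$ are *base products* and the others are *add-ons*. Each add-on $z$ has a nonempty set $H(z)$ of prerequisites in lower tiers. Its *base ancestors* are the base products reached from $z$ by repeatedly passing to a prerequisite.

Put $U=V\times P$ and $N=|U|$. A state is a set $C\subseteq U$ of purchases. The pair $(v,z)$ is *eligible* at $C$ if $z$ is a base product or $(v,k)\in C$ for some $k\in H(z)$. A pair $e=(v,z)$ carries the following data.

– It has a threshold $\theta_e$, uniform on $(0,1]$, and a monotone submodular function $f_e^+:2^U\to[0,1]$. This function depends only on who owns $z$ and vanishes at $\emptyset$.

– If $z\in P_i$ with $i\ge2$, it has a coin that lands heads with probability at least $\alpha_i$.

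– If $z$ is an add-on, the pair may be marked *optional*. It then has a second function $f_e^-\le f_e^+$ of the same kind. For all other pairs, $f^-_e=0$.

Thresholds and coins are independent, and the functions are computable in polynomial time. We write $\alpha=\alpha_2\cdots\alpha_d$.

Let $S\subseteq U$ be the set of free samples. Starting from $C=\emptyset$, a pair $e$ *fires* and joins $C$ if one of the following holds:

1. $e$ is eligible, and either $e\in S$, or its coin is heads, or $f_e^+(C)\ge\theta_e$;
2. $e$ is optional, and either $e\in S$ or $f_e^-(C)\ge\theta_e$.

The rule is monotone in $C$ and $S$. The final state is the least set closed under it.

We call an instance *strict* if it satisfies three conditions:

– no pair is optional;

– each base product follows a triggering model [3], such as LT or IC, whose live edges can be sampled efficiently;

– either $d=2$, or every add-on has only one base ancestor.

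The LT-CP model of [1], with parameter $a\in(0,1)$, is strict with $d=2$ and no coins. All its products share the weights $w_{uv}$, where $\sum_uw_{uv}\le1$. If $Y$ is the total weight into $v$ from owners of $z$, then $f^+_{(v,z)}$ equals $Y$ for a base product and $\min(1,Y/a)$ for an add-on.

### 3.2 The B-IMCP Problem

There is a budget $B$. A sample of $z$ costs $c_z\in(0,B]$, and each owner of $z$ yields a benefit $b_z\ge0$. Let $c(S)$ be the cost of $S$ and $\sigma(S)$ the expected total benefit of the final state. The problem is to maximize $\sigma(S)$ subject to $c(S)\le B$. We denote the optimum by OPT.

An instance has *cross-sell share at most* $\beta\in[0,1]$ if every base product $k$ satisfies
$$(1-\beta)\sum_{z\in D(k)}b_z\le\beta\,b_k,\tag{2}$$
where $D(k)$ is the set of add-ons with base ancestor $k$. Every instance satisfies (2) with $\beta=1$. For one base product and one add-on, the share is $b_2/(b_1+b_2)$.

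### 3.3 Properties of the Proposed Model

The submodularity argument in [1] treats the spread of the add-on as a function of the add-on seeds alone. That spread also depends on the base seeds.

*Example 1.* In the LT-CP model, take nodes $u,u',v$ with $w_{uv}=a$ and $w_{u'v}=1-a$, and give $u$ an add-on sample. The base seed sets $\emptyset,\{u\},\{u'\},\{u,u'\}$ yield $0,\ 1+a,\ 0,\ 2$ expected add-on owners. The base spread is additive on these sets. So $\sigma$ is not submodular whenever the add-on has positive benefit.

We use the following theorem of Mossel and Roch.

**Fact 1 ([4]).** *Consider a threshold process with independent uniform thresholds and monotone submodular threshold functions that vanish at $\emptyset$. The probability that a given element becomes active is a monotone submodular function of the initial set.*

We also need a standard sampling bound.

**Lemma 1.** *Let $\Psi\ge0$ be monotone and submodular. If a random $W'\subseteq W$ contains each element of $W$ with probability at least $\kappa\in[0,1]$, then $\mathbb E\,\Psi(W')\ge\kappa\Psi(W)$.*

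*Proof.* Order $W$, and let $m_e\ge0$ be the marginal value of $e$ over its predecessors. Submodularity gives $\Psi(W')\ge\Psi(\emptyset)+\sum_{e\in W'}m_e$. Take expectations. ∎

**Theorem 1.** *In the model of Section 3.1, let $q(S)$ be the probability that a given pair is in the final state. For all $X,S_1,\dots,S_m\subseteq U$,*
$$\alpha\big(q(X\cup S_1\cup\dots\cup S_m)-q(X)\big)\le\sum_{i=1}^m\big(q(X\cup S_i)-q(X)\big).\tag{3}$$
*The same inequality therefore holds for $\sigma$. It remains true if some add-on pairs are declared eligible at every state.*

*Proof.* Run all processes with the same thresholds and coins, and condition on the final state $A$ under $X$. If the given pair is in $A$, it contributes zero to both sides. Assume that it is not.

*Step 1: the conditional law.* The conditioning event says that the process confined to $A$ reaches all of $A$, and that no pair outside $A$ fires at $A$. The first part involves only pairs in $A$. The second is a separate condition on each pair outside $A$. Hence the pairs outside $A$ remain independent.

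Call such a pair *open* if it is eligible at $A$, and *closed* otherwise. Put $f_e=f_e^+$ for open pairs and $f_e=f_e^-$ for closed pairs. Under the conditioning:

– no open or optional pair outside $A$ lies in $X$;

– coins of open pairs are tails, and coins of closed pairs keep their original law;

– $\theta_e$ is uniform on $(f_e(A),1]$, independently of the coins.

Thus $f_e(A\cup C)\ge\theta_e$ is equivalent to $r_e(C)\ge\theta'_e$, where $\theta'_e$ is uniform on $(0,1]$ and
$$r_e(C)=\frac{f_e(A\cup C)-f_e(A)}{1-f_e(A)}$$
is monotone and submodular.

*Step 2: auxiliary processes.* For $1\le j\le d$, define a process $M_j$ on $U\setminus A$. When the active set is $C$, any pair with $r_e(C)\ge\theta_e'$ becomes active. In addition, a closed pair of tier $i$ becomes active once it is eligible at $A\cup C$, provided that $i>j$ or its coin is heads. So $M_1$ ignores all coins and $M_d$ respects all of them.

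For fixed coins, each threshold function of $M_j$ is $r_e$ or $\min(1,r_e+o_e)$, where $o_e$ indicates that some prerequisite pair is active. These functions are monotone and submodular. Let $\Phi_j(T)$ be the probability that $M_j$ activates the given pair from the initial set $T$. By Fact 1, $\Phi_j$ is monotone and submodular. Also $\Phi_j(\emptyset)=0$.

*Step 3: comparison with the true process.* For $S\subseteq U$, let $S'$ consist of the pairs of $S\setminus A$ that are open or optional. Every activation of $M_d$ from $S'$ is a legal firing under $X\cup S$. Conversely, the union of $A$ and the final set of $M_1$ from $S'$ is closed under the firing rule for $X\cup S$. Indeed, a closed pair outside this union is ineligible, and the coin of an open pair is tails. Moreover, an open or optional pair outside the union has no sample and has not reached its threshold. Therefore
$$\Phi_d(S')\le\Pr[\text{the given pair fires under }X\cup S\mid A]\le\Phi_1(S').$$

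*Step 4: one loss per tier.* We claim that $\Phi_j(T)\ge\alpha_j\Phi_{j-1}(T)$ for $j\ge2$. The two processes differ only in tier $j$. The lower tiers evolve identically in both, using only their own randomness. Condition on their outcome, and let $W$ be the set of closed pairs of tier $j$ that it makes eligible.

Freeze the lower tiers. For $W'\subseteq W$, start the remaining tiers from their pairs in $T\cup W'$. Let tier $j$ use only the functions $r_e$, and let the higher tiers behave as in $M_1$. Write $\Psi(W')$ for the probability that the given pair ends up active. By Fact 1, $\Psi$ is monotone and submodular. The process $M_{j-1}$ corresponds to $W'=W$, while $M_j$ corresponds to the set of pairs in $W$ whose coins are heads. Lemma 1 proves the claim.

It follows that
$$\alpha\,\Phi_1\Big(\bigcup_iS_i'\Big)\le\alpha\sum_i\Phi_1(S_i')\le\sum_i\Phi_d(S_i').$$
Apply Step 3 and average over $A$. ∎

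## 4 Approximation Algorithm for the B-IMCP Problem

Assume for now that $\alpha>0$, and scale the benefits so that $\max_zb_z=1$. One base sample followed by a chain of heads can sell any prescribed product. Hence $\mathrm{OPT}\ge\alpha$.

Write $p(\lambda)=1-e^{-\lambda}$ and $h(s\mid X)=h(X\cup\{s\})-h(X)$. For $x\in[0,1]^U$, let $X_x$ contain each $s$ independently with probability $p(x_s)$. Put $F(x)=\mathbb E\,\sigma(X_x)$ and $x(R)=\sum_{s\in R}x_s$.

At a point $x$, the algorithm moves along the slope of a random affine function $L$. To construct $L$, draw $t$ uniformly from $[0,1]$ and let $X=X_{tx}$.

**General instances.** The target ratio is $\gamma=1-e^{-\alpha}$, and
$$L(y)=e^{-\alpha(1-t)}\Big(\alpha\sigma(X)+\sum_sy_s\,\sigma(s\mid X)\Big).\tag{4}$$

**Strict instances.** The target ratio is $\gamma=\gamma(\alpha,\beta)$. Independently of $t$ and $X$, sample the live edges of all base products. For a base product $k$, let $R(v,k)$ be the set of pairs $(u,k)$ such that $u$ reaches $v$ along live edges of $k$. For an add-on $z$, let $R(v,z)$ be the union of $R(v,k)$ over its base ancestors $k$. For $R\subseteq U$, define the affine function
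$$I_R(y)=\begin{cases}y(R)&\text{if }x(R)<1,\\ 1&\text{otherwise.}\end{cases}$$
Then $I_R(x)=\min(1,x(R))$, and $I_R(\mathbf 1_S)\ge1$ whenever $S$ meets $R$.

For a base pair, put $L_{v,k}=\gamma I_{R(v,k)}$. For an add-on pair $(v,z)$, put
$$R=R(v,z),\qquad\lambda=I_R(x),\qquad w=p(\lambda)\,e^{-\alpha\lambda(1-t)}.$$
Now declare eligible every pair at $v$ whose product has a base prerequisite. Let $g(S)$ be the probability that $v$ then buys $z$, given the live edges. Define
$$L_{v,z}(y)=\big[\gamma-\alpha w(1-g(X))\big]I_R(y)+w\sum_sy_s\,g(s\mid X).\tag{5}$$
Finally, let $L=\sum_{(v,z)\in U}b_zL_{v,z}$.

In both cases $L$ is affine in the values of $\sigma$ or $g$. Replacing each value by one simulation gives an unbiased *sampled slope*, whose entries have absolute value at most $2N$.

---

**Algorithm 1** Selecting the Initial Seeds for the B-IMCP Problem

1. Given $\varepsilon\in(0,1)$, set $\delta=\alpha\varepsilon/10$, $K=\lceil\delta^{-4}\rceil$ and $T=\lceil N^4/\delta^2\rceil$.
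2. Make every feasible set of at most $K$ pairs a candidate.
3. For each feasible $Q$ with $|Q|=K$:
   - (a) Let $c^*$ be the least cost in $Q$, and let $B'=B-c(Q)$. Let $\mathcal P_Q$ be the set of $x\in[0,1]^U$ with $\sum_{s\notin Q}c(s)x_s\le(1-\delta)B'$ and with $x_s=0$ whenever $s\notin Q$ and $c(s)>c^*$.
   - (b) Start from $x^1=0$. For $i=1,\dots,T$, draw a sampled slope $u^i$ at $x^i$. Let $x^{i+1}$ be the Euclidean projection of $x^i+u^i/(2N\sqrt T)$ onto $\mathcal P_Q$.
   - (c) Choose $i\le T$ uniformly and draw $X_{x^i}$. Make it a candidate if it is feasible.
4. Estimate $\sigma$ on all candidates by simulation, so that with probability at least $1-\delta$ every error is at most $\delta$. Return the candidate with the largest estimate.

---

**Running Time of Algorithm 1.** There are at most $N^K$ choices of $Q$ in Step 3. Each needs polynomially many simulations and projections. The running time is thus polynomial for fixed $\alpha$ and $\varepsilon$, whatever the number of products.

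### 4.1 Analysis of Algorithm 1

The two terms of (1) arise as the endpoints of a one-dimensional problem.

**Lemma 2.** *Let $\psi(\lambda)=p(\lambda)\big(1-\beta(1-\alpha)e^{-\alpha\lambda}\big)$. Then $\psi(\lambda)\ge\gamma(\alpha,\beta)\lambda$ on $[0,1]$.*

*Proof.* With $\kappa=\beta(1-\alpha)$, the function
$$e^{(1+\alpha)\lambda}\psi''(\lambda)=\kappa(1+\alpha)^2-e^{\alpha\lambda}-\kappa\alpha^2e^\lambda$$
is nonincreasing. So for some $\lambda_0\in[0,1]$, $\psi$ is convex on $[0,\lambda_0]$ and concave on $[\lambda_0,1]$. We have $\psi(0)=0$ and $\gamma(\alpha,\beta)=\min\{\psi'(0),\psi(1)\}$. Convexity gives the claim on the first interval, and concavity then gives it on the second. ∎

**Lemma 3.** *Let $\ell_x=\mathbb E\,L$. In both constructions, $\ell_x$ has nonnegative slope and constant term, and*
$$\text{(i) }\ \ell_x(\mathbf 1_S)\ge\gamma\,\sigma(S)\ \text{ for all }S\subseteq U,\qquad\text{(ii) }\ \ell_x(x)\le F(x).$$

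*Proof.* Since $p'=1-p$, every set function $h$ satisfies
$$\frac{d}{dt}\,\mathbb E\,h(X_{tx})=\sum_sx_s\,\mathbb E\,h(s\mid X_{tx}).\tag{6}$$

*General instances.* Nonnegativity is clear. By Theorem 1 and monotonicity, the parenthesis in (4) is at least $\alpha\sigma(S)$ at $y=\mathbf 1_S$. Integrating over $t$ gives (i). By (6),
$$\ell_x(x)=\int_0^1\frac d{dt}\Big[e^{-\alpha(1-t)}F(tx)\Big]dt\le F(x).$$

*Strict instances.* It suffices to prove the statements for fixed live edges, so all probabilities below are conditional on them. The base products now have threshold functions of the form "some live in-neighbor is active". These are submodular, so Theorem 1 applies to each $g$. From (1) we have
$$\alpha(1-1/e)\le\gamma\le1-1/e.$$
In particular $\alpha w\le\gamma$, which gives nonnegativity.

A base pair fires exactly when $S$ meets $R(v,k)$. An add-on pair $(v,z)$ fires with probability
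$$q(S)=\mathbf 1[S\cap R\ne\emptyset]\,g(S).\tag{7}$$
Indeed, if $S$ misses $R$, then $v$ owns no base ancestor of $z$ and cannot buy $z$. If $S$ meets $R$, the third condition of strictness ensures that every declared eligibility relevant to $z$ holds anyway. Also $g(\emptyset)\ge\alpha$, by a chain of heads at $v$.

Using $g\le1$ and then Theorem 1,
$$\gamma g(S)\le\gamma-\alpha w+\alpha w\,g(S)\le\gamma-\alpha w(1-g(X))+w\sum_{s\in S}g(s\mid X).$$
Hence $L_{v,z}(\mathbf 1_S)\ge\gamma q(S)$. The corresponding inequality for base pairs is immediate, and (i) follows.

For (ii), let $G(t)=\mathbb E\,g(X_{tx})$. By (5) and (6),
$$\begin{aligned}\mathbb E\,L_{v,z}(x)&=\gamma\lambda+p(\lambda)\int_0^1e^{-\alpha\lambda(1-t)}\big[G'(t)-\alpha\lambda(1-G(t))\big]dt\\&=\gamma\lambda+p(\lambda)\big[G(1)-1+e^{-\alpha\lambda}(1-G(0))\big].\end{aligned}$$
Harris's inequality [24] states that increasing functions of independent variables are nonnegatively correlated. Applied to (7), it gives $\mathbb E\,q(X_x)\ge p(\lambda)G(1)$. Since $G(0)\ge\alpha$,
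$$\mathbb E\,q(X_x)-\mathbb E\,L_{v,z}(x)\ge\chi(\lambda):=p(\lambda)\big(1-(1-\alpha)e^{-\alpha\lambda}\big)-\gamma\lambda.$$

Fix $v$ and write $\lambda_z=I_{R(v,z)}(x)$ for each product $z$. For a base product $k$, the corresponding difference is at least $\varphi(\lambda_k)$, where $\varphi(\lambda)=p(\lambda)-\gamma\lambda$. It remains to show that
$$E_v:=\sum_{k\in P_1}b_k\varphi(\lambda_k)+\sum_{z\notin P_1}b_z\chi(\lambda_z)\ge0.$$
The function $\varphi(\lambda)/\lambda$ is nonnegative and decreasing on $(0,1]$. As $k$ ranges over the base ancestors of $z$, we have $\lambda_k\le\lambda_z\le\sum_k\lambda_k$. Therefore $\sum_k\varphi(\lambda_k)\ge\varphi(\lambda_z)$. By (2) and Lemma 2,
$$\beta E_v\ge\sum_{z\notin P_1}b_z\big[(1-\beta)\varphi(\lambda_z)+\beta\chi(\lambda_z)\big]=\sum_{z\notin P_1}b_z\big[\psi(\lambda_z)-\gamma\lambda_z\big]\ge0.$$
If $\beta=0$, all add-on benefits vanish and $E_v\ge0$ directly. ∎

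Next we bound the value lost by discarding infeasible samples.

**Lemma 4.** *If $x\in\mathcal P_Q$ and $X=X_x$, then $\mathbb E\big[\sigma(X)\mathbf 1[c(X)>B]\big]\le4\delta\,\mathrm{OPT}/\alpha$.*

*Proof.* Let $Z=c(X\setminus Q)-c^*|Q\setminus X|$. If $c(X)>B$, then $Z>B'$. Each pair of $Q$ is missing from $X$ with probability at least $1/e\ge\delta$. Thus
$$\mathbb EZ\le B'-\delta(B'+c^*K),\qquad\operatorname{Var}Z\le c^*(B'+c^*K).$$
Chebyshev's inequality gives $\Pr[c(X)>B]\le1/(\delta^2K)\le\delta^2$.

Any $X$ splits into at most $1+2c(X)/B$ feasible sets, by merging parts for as long as possible. Since $\sigma(\emptyset)=0$, Theorem 1 gives $\sigma(X)\le(1+2c(X)/B)\,\mathrm{OPT}/\alpha$. Moreover $\mathbb E\,c(X)\le B$ and $\operatorname{Var}c(X)\le B^2$, so $\mathbb E(1+2c(X)/B)^2\le13$. Apply the Cauchy–Schwarz inequality. ∎

**Theorem 2.** *Fix $\alpha\in[0,1]$ and $\varepsilon\in(0,1)$. In randomized polynomial time one can find a feasible seed set whose expected revenue is at least*

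*(a) $(1-e^{-\alpha}-\varepsilon)\,\mathrm{OPT}$ on every instance of the model of Section 3.1;*

*(b) $(\gamma(\alpha,\beta)-\varepsilon)\,\mathrm{OPT}$ on every strict instance with cross-sell share at most $\beta$.*

*Proof.* Suppose $\alpha>0$, and let $O$ be optimal. If $|O|\le K$, then $O$ is a candidate. Otherwise let $Q$ consist of its $K$ most expensive pairs. Then $y=(1-\delta)\mathbf 1_O$ lies in $\mathcal P_Q$.

Write $\mu=1/(2N\sqrt T)$. Projection does not increase the distance to $y$, so
$$\|x^{i+1}-y\|^2\le\|x^i-y\|^2-2\mu\,u^i\cdot(y-x^i)+4\mu^2N^3.$$
Summing and using $\|y\|^2\le N$ gives
$$\frac1T\sum_iu^i\cdot(y-x^i)\le\frac{2N^2}{\sqrt T}\le2\delta.$$
Given $x^i$, the $i$-th summand has expectation $\ell_{x^i}(y)-\ell_{x^i}(x^i)$. By Lemma 3, this is at least $(1-\delta)\gamma\,\mathrm{OPT}-F(x^i)$. Hence
$$\frac1T\sum_i\mathbb E\,F(x^i)\ge(\gamma-\delta)\,\mathrm{OPT}-2\delta.$$
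By Lemma 4, Step 3(c) loses at most $4\delta\,\mathrm{OPT}/\alpha$. Step 4 loses at most $2\delta+\delta\,\mathrm{OPT}$. Since $\mathrm{OPT}\ge\alpha$, the total loss is at most $10\delta\,\mathrm{OPT}/\alpha=\varepsilon\,\mathrm{OPT}$.

If $\alpha=0$, part (a) is trivial, and $\gamma(0,\beta)=(1-1/e)(1-\beta)$. In a strict instance, (2) shows that the base revenue of any $S$ is at least $(1-\beta)\sigma(S)$. The base revenue is monotone and submodular. Sviridenko's knapsack algorithm [20], run on sampled live edges, maximizes it within $1-1/e-\varepsilon$. ∎

We record three observations.

(i) For $0<\alpha<1$ we have $\gamma(\alpha,\beta)\ge\gamma(\alpha,1)>1-e^{-\alpha}$. For the second term of (1), this is the inequality $e^\alpha-1<(e-1)\alpha$. Part (b) therefore exceeds what the submodularity ratio alone can give [14].

(ii) For $\alpha\le0.31$ we have $\gamma(\alpha,1)=\alpha$, so the usual factor $1-1/e$ disappears. The second term of (1) is concave in $\alpha$, so it suffices to check the endpoints.

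(iii) Neither ratio depends on the costs, the budget or the number of products.

## 5 Hardness of the B-IMCP Problem

We reduce from Label Cover. An instance is a biregular bipartite multigraph with sides $I,J$ and a map $\pi_e:\Lambda_I\to\Lambda_J$ on each edge. A labeling satisfies $e=(i,j)$ if $\pi_e$ sends the label of $i$ to the label of $j$.

**Fact 2 ([25]; see [5]).** *For each $\tau>0$ there are finite alphabets for which it is NP-hard to distinguish satisfiable instances (YES) from instances in which every labeling satisfies at most a fraction $\tau$ of the edges (NO).*

### 5.1 The Common Construction

The products form a chain $z_1,\dots,z_d$ with $H(z_i)=\{z_{i-1}\}$. Coins of tier $i$ have probability exactly $\alpha_i$. Each product has its own edges, and $f^+_{(v,z)}$ indicates that some $z$-in-neighbor of $v$ owns $z$. This is the IC model with all edge probabilities equal to one. No pair is optional unless we say so.

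The network has *sources* and *gadgets*. A source is a pair of a Label Cover vertex and a label. It has no incoming edges, so it owns nothing unless it receives a base sample. A gadget has $W$ *consumers*, all with the same in-neighbors, and at most $|\Lambda_J|$ other nodes. No edge leaves a gadget. Gadget types are the equally likely outcomes of a random experiment with polynomially many outcomes, and we include $M$ copies of each type.

For an integer $k$, base samples cost $1$, add-on samples cost $1/(2dk)$, and $B=k+\frac12$. A feasible set has at most $k$ base samples and at most $3dk^2$ samples in all. It is feasible to give every product to $k$ sources. In a YES instance we do so for the sources of a satisfying labeling.

Take $W$ and $M$ to be large polynomials. Only an $o(1)$ fraction of the gadgets can contain a sample. Up to $o(1)$, the revenue per consumer is therefore the expected revenue of one consumer in a random gadget, with only the sources seeded. We call this quantity the *value*. Let $A_i$ be the set of labels $\xi$ such that the source $(i,\xi)$ has a base sample.

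### 5.2 The Reductions

A *test* consists of a uniform $j\in J$, independent uniform edges $e_h=(i_h,j)$ at $j$ for $h\in\mathbb Z_r$, and a uniform map $\phi:\Lambda_J\to\mathbb Z_r$. Here $r\ge2$ is a constant. Put $Y_h=\pi_{e_h}(A_{i_h})$. The test is *clean* if the sets $Y_h$ are pairwise disjoint. Let $Z$ be the number of labels $\zeta$ with $\zeta\in Y_{\phi(\zeta)}$.

**Lemma 5.** *For every $\eta>0$ there are $r$ and $\tau$ with the following property. In a NO instance with $\sum_{i\in I}|A_i|\le|I|$,*
$$\mathbb E\big[\mathbf 1_{\rm clean}(1-\kappa)^Z\big]\ge e^{-\kappa}-\eta\qquad\text{for all }\kappa\in[0,1],$$
*where $0^0=1$.*

*Proof.* Each $i_h$ is uniform in $I$. So some $|A_{i_h}|$ exceeds $\ell$ with probability at most $r/\ell$.

Label each $i$ uniformly from $A_i$. Label each $j$ by choosing a random edge $(i',j)$ and projecting a fresh uniform member of $A_{i'}$. Use arbitrary labels for empty lists. This labeling satisfies at most a fraction $\tau$ of the edges. Hence, for $h\neq h'$, the probability that both lists have size at most $\ell$ and $Y_h\cap Y_{h'}\ne\emptyset$ is at most $\ell^2\tau$. The test is thus unclean with probability at most $r/\ell+r^2\ell^2\tau$.

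Given the edges of a clean test, $Z$ is binomial with parameters $m=\sum_h|Y_h|$ and $1/r$. The conditional mean of $(1-\kappa)^Z$ is then $(1-\kappa/r)^m$. Since $\mathbb Em\le r$, Jensen's inequality gives the lower bound
$$(1-\kappa/r)^r-r/\ell-r^2\ell^2\tau.$$
Choose $r$, then $\ell$, then $\tau$. ∎

**Theorem 3.** *Fix $d\ge2$, rational $\alpha_2,\dots,\alpha_d,\beta\in[0,1]$, and $\varepsilon>0$. Even with one product per tier, it is NP-hard to approximate B-IMCP within*

*(a) $1-e^{-\alpha}+\varepsilon$ when optional pairs are allowed, even if all benefits are equal;*

*(b) $(1-1/e)(1-\beta(1-\alpha)e^{-\alpha})+\varepsilon$ on strict instances with share $\beta$, if $d=2$;*

*(c) $1-\beta+\alpha\beta+\varepsilon$ on strict instances with share $\beta$.*

*Proof.* In (a) and (b), the sources are $I\times\Lambda_I$ and $k=|I|$. For a test, let $\Gamma(h,\zeta)$ be the set of sources $(i_h,\xi)$ with $\pi_{e_h}(\xi)=\zeta$. The *relays* of the test are nodes $u_\zeta$, one for each $\zeta\in\Lambda_J$. The relay $u_\zeta$ has base edges from $\Gamma(\phi(\zeta),\zeta)$. For every add-on, it has edges from $\Gamma(\phi(\zeta)+1,\zeta)$.

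In a YES instance, every $Y_h$ consists of the label $\zeta^*$ of $j$. Then $Z=1$ and $u_{\zeta^*}$ owns every product.

In a clean test, exactly $Z$ relays own $z_1$, and none of them has an add-on in-neighbor that owns anything. Each of them reaches $z_d$ independently with probability $\alpha$. By Lemma 5, in a NO instance the probability that no relay owns $z_d$ is at least $e^{-\alpha}-\eta$.

*(a)* Let all benefits be $1$. A gadget contains the relays of one test. Its consumers have $z_d$-edges from all relays and no other incoming edges. Their $z_d$-pairs are optional, with $f^-=f^+$. The value is $1$ in a YES instance and at most $1-e^{-\alpha}+\eta$ in a NO instance.

*(b)* Let the benefits be $1-\beta$ and $\beta$. A gadget uses two independent tests. Its consumers have base edges from the set $\bigcup_\zeta\Gamma(\phi(\zeta),\zeta)$ of the first test, and add-on edges from the relays of the second. In a YES instance the value is $1$.

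In a NO instance, a consumer owns $z_1$ exactly when $Z\ge1$ in the first test. By Lemma 5 with $\kappa=1$, this has probability at most $1-1/e+\eta$. An owner fails to buy $z_2$ if its coin is tails and no relay owns $z_2$. By independence, the value is at most
$$(1-1/e+\eta)\big(1-\beta(1-\alpha)(e^{-\alpha}-\eta)\big).$$
Taking $\eta$ small proves (a) and (b).

*(c)* We first modify the Label Cover instance, using constants $D$ and $\rho$. Replace $I$ by $I^D$ and $\Lambda_I$ by $\Lambda_I^D$. A tuple inherits the edges of each of its coordinates, and an inherited edge reads the label in that coordinate. Biregularity and satisfiability are preserved. So is the bound $\tau$: fixing a random position and the other coordinates turns a labeling of tuples into a random labeling of $I$ with the same expected value.

For any $h:J\to[0,|\Lambda_J|]$, the mean of $h$ over the edges at a random tuple is an average of $D$ independent variables with mean $\mathbb Eh$. Hence, for a uniform edge $(i,j)$,
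$$\mathbb E_i\big|\mathbb E[h(j)\mid i]-\mathbb Eh\big|\le|\Lambda_J|/\sqrt D.\tag{8}$$
Next replace each left vertex by $|J|$ twins, each right vertex by $\rho|I|$ twins, and each edge by a complete bipartite graph. Now $|J|=\rho|I|$. Averaging over twins shows that the bound $\tau$ and (8) still hold.

The sources are $I\times\Lambda_I$ and $J\times\Lambda_J$, and $k=|I|+|J|$. The benefits are $1-\beta$ for $z_1$, $\beta$ for $z_d$, and zero otherwise. A gadget is indexed by a uniform edge $e=(i,j)$ and a uniform $\zeta\in\Lambda_J$. Its consumers have one base edge, from $(j,\zeta)$. For every add-on, they have edges from all $(i,\xi)$ with $\pi_e(\xi)=\zeta$.

Multiply values by the constant $|\Lambda_J|$. The YES value is then $1$. In general, a consumer yields nothing if $\zeta\notin A_j$, yields $1-\beta+\alpha\beta$ if $\zeta\in A_j\setminus\pi_e(A_i)$, and yields at most $1$ otherwise. The budget gives $\mathbb E|A_j|\le1+1/\rho\le2$ and $\mathbb E|A_i|\le\rho+1$. So the value is at most
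$$(1-\beta+\alpha\beta)(1+1/\rho)+\mathbb E|A_j\cap\pi_e(A_i)|.$$
In a NO instance, split the last expectation into three parts.

– Edges with $|A_i|>\ell$ contribute at most $2(\rho+1)/\ell+|\Lambda_J|/\sqrt D$, by Markov's inequality and (8) with $h(j)=|A_j|$.

– Edges with $|A_i|\le\ell$ and $|A_j|>\ell^2$ contribute at most $\ell\cdot2/\ell^2$.

– The other edges contribute at most $\ell^3\tau$. Indeed, uniform labels from the lists satisfy such an edge with probability at least $|A_j\cap\pi_e(A_i)|/\ell^3$.

Choose $\rho,\ell,\tau,D$ in this order. This is possible because $\Lambda_J$ does not depend on $D$. ∎

Since $\sigma$ can be estimated by simulation, these gaps also exclude randomized algorithms unless NP = RP. Under that assumption, Theorem 2(a) is optimal, and Theorem 2(b) is optimal for two tiers. For more tiers, Theorem 2(b) is optimal whenever the first term of (1) is the minimum.

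## 6 Hardness in the LT-CP Model

We now return to common linear threshold weights. Let LT-CP$(a,\alpha)$ be the LT-CP model with coins of probability exactly $\alpha$ added. The model of [1] is LT-CP$(a,0)$. The reduction rests on a critical mass effect. Along a sequence of wide layers, word of mouth for the add-on grows if more than a fraction $a$ of the nodes own the base product, and decays if fewer do.

**Theorem 4.** *For every rational $a\in(0,1)$ there is $\eta>0$ such that the following holds for all rational $\alpha,\beta\in[0,1]$ and all $\varepsilon>0$. Consider LT-CP$(a,\alpha)$ with one base product, one add-on, unit costs and share $\beta$. It is NP-hard to approximate B-IMCP within*
$$(1-\eta)(1-\beta)+\alpha\beta/\eta+\varepsilon.$$
*For $\alpha=0$ and $\beta=1$, it is NP-hard to achieve ratio $n^{-1+\varepsilon}$.*

*Proof.* We use a standard consequence of the PCP theorem (see [6, Theorem 2] and its proof). There are constants $\Delta$ and $\eta_0>0$ with the following property. For an $m$-vertex graph with degrees between $1$ and $\Delta$, it is NP-hard to distinguish whether there is a vertex cover of size $k=2m/3$ (YES) or every cover has size at least $(1+\eta_0)k$ (NO).

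Let this graph be layer $0$, with $w_{uv}=1/\deg v$, as in [3]. Set $B=k+1$, and let the benefits be $1-\beta$ and $\beta$. Base samples on a vertex cover activate all of layer $0$.

In a NO instance, the vertices without base samples contain a matching of size $\Omega(m)$. In the live-edge form of LT [3], each vertex chooses one uniform neighbor. Independently for each matching edge, its ends choose each other with probability at least $\Delta^{-2}$, and then neither buys. So for a constant $\eta>0$, at least $4\eta m$ vertices fail to buy the base product, with probability $1-e^{-\Omega(m)}$. Decrease $\eta$ so that $a(1+2\eta)\le1$.

*The layers.* Add layers of sizes $M_1=m^3$ and $M_{i+1}=\lfloor(1+\eta)M_i\rfloor$ until the size reaches $m^C$, for a constant $C\ge7$. There are $\ell=O(\log m)$ layers. Each node of layer $1$ receives total weight $a(1+2\eta)$, spread evenly over layer $0$. Each later node receives total weight $1$, spread evenly over the preceding layer.

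Let $p_i$ and $q_i$ be the fractions of layer $i$ that own the base product and the add-on. For $i=0$, multiply both by $a(1+2\eta)$. Given the layers up to $i$, the nodes of layer $i+1$ without samples behave independently. They buy the two products with probabilities
$$p_i\qquad\text{and}\qquad p_i\big(\alpha+(1-\alpha)\min(1,q_i/a)\big).\tag{9}$$
Samples change a fraction by at most $m^{-2}$. By Hoeffding's inequality, with probability $1-e^{-\Omega(m)}$, all $p_{i+1}$ and $q_{i+1}$ are within $a\eta/(2m)$ of (9). For large $m$ we then have $|p_i-p_0|\le a\eta$ for every $i$.

*YES case.* Give base samples to a cover, and one add-on sample to a vertex of the cover. On the event just described, $p_i\ge a(1+\eta)$ for all $i$, and $q_0\ge a/m$. While $q_i<a$, (9) gives $q_{i+1}\ge(1+\eta/2)q_i$. Once $q_i\ge a$, every base owner in the next layer buys the add-on, so $q_{i+1}=p_{i+1}\ge a$. Since $1+\eta\le(1+\eta/2)^2$, the layers before this point contain $O(m^5)=o(n)$ nodes. The revenue is at least $(1-o(1))an$.

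*NO case.* For any feasible seed set, with probability $1-e^{-\Omega(m)}$ we have $p_0\le a(1-2\eta)$, and hence $p_i\le a(1-\eta)$ for all $i$. The expected number of base owners is at most $a(1-\eta)n+o(n)$. By (9),
$$\mathbb Eq_{i+1}\le a\alpha+(1-\eta)\,\mathbb Eq_i+(B+1)/M_{i+1}.$$
Thus $u_i=M_i\max(0,\mathbb Eq_i-a\alpha/\eta)$ satisfies $u_1\le m^3$ and $u_{i+1}\le u_i+B+1$. The expected number of add-on owners is at most $a\alpha n/\eta+O(m^4)$.

Comparing the two cases proves the first statement. For $\alpha=0$ and $\beta=1$, the ratio between them is $O(m^4/n)$. Taking $C>4/\varepsilon$ proves the second. ∎

Since $\gamma(\alpha,\beta)\ge(1-1/e)(1-\beta+\alpha\beta)$, Theorems 2 and 4 show that, unless NP = RP, the best ratio for LT-CP$(a,\alpha)$ is $\Theta(1-\beta+\alpha\beta)$ for each fixed $a$.

For unit costs, Theorem 1 of [1] states the ratio $B/(2B+1)$, which tends to $1/2$. With $\alpha=0$ and unit benefits, so that $\beta=1/2$, Theorem 4 excludes every constant above $(1-\eta)/2$ on instances with growing budget. No randomized polynomial-time algorithm therefore has that guarantee unless NP = RP. The proof is unchanged if an add-on sample takes effect without the base product.

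## 7 Conclusions and Future Work

Cross-sell destroys submodularity, but attach rates bound the loss independently of the network. This yields the optimal ratio $1-e^{-\alpha}$ for the tiered model, and the optimal ratio $\gamma(\alpha,\beta)$ for strict instances with two tiers.

Three questions remain. First, we have not determined the exact constant when all products share linear threshold weights. At $\beta=0$ this includes the single-product LT problem. Second, for strict instances with three or more tiers, we prove optimality only when the first term of (1) is the minimum. Third, the enumeration in Algorithm 1 is expensive, and it would be useful to reach the same ratios in nearly linear time.
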